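\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage[shortlabels]{enumitem}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{informalthm}{Informal Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cX}{\mathcal X}
\newcommand{\E}{\mathbb E}
\newcommand{\Prb}{\mathbb P}
\newcommand{\seq}{\mathbf}
\newcommand{\ind}{\mathbf 1}
\newcommand{\reg}{\mathbf{Reg}}
\newcommand{\Err}{\mathrm{Err}}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\KL}[2]{\mathsf{KL}(#1\,\|\,#2)}

\title{The Price of an Imperfect Simulator:\\ Minimax Regret under Simulatable Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

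\begin{document}
\maketitle

\begin{abstract}
Voitovych, Shetty, Golowich and Rakhlin showed that VC classes can be learned online under arbitrarily dependent covariates, given samples from an approximate simulator. Their upper and lower bounds differ by as much as a polynomial factor. We determine the minimax regret. For horizon $T$, VC dimension $d$, $N$ simulated trajectories and KL error $D$, the realizable regret is, up to universal constants and truncation at $T$,
\[
d\ln\frac{eT}{d}+\frac{dT}{N}+D+\frac{DT}{\ln(e+DN/d)} .
\]
In particular, the term $d\cdot D$ in the previous upper bound can be replaced by $D$. We also settle the conditional sampling model for every budget $N\ge T^{1+\gamma}$, where $\gamma>0$ is fixed. With $d_N=d(1+D/\ln N)$, the realizable rate is $D+d_N\ln(e+T/d_N)$, and the agnostic rate is $\sqrt{T(D+d_N)}$. The latter is attained by an oracle-efficient algorithm. None of our algorithms needs to know $D$.
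\end{abstract}

\section{Introduction}

An online learner facing an arbitrary sequence of covariates cannot even learn a threshold. Voitovych, Shetty, Golowich and Rakhlin~\cite{VSGR} proposed a way around this obstacle that does not restrict the dependence in the data. In their model of \emph{simulatable processes}, the learner may sample trajectories from a simulator $P$ of the true process $P^\star$. They proved that finite VC dimension then suffices for learning, and deduced that VC classes are learnable under all efficiently samplable processes.

A learner in this model pays for three things: the complexity of the class, the error of the simulator, and the limit on how often the simulator can be run. In the main upper bounds of~\cite{VSGR} the first two costs multiply, so that every nat of simulator error is charged $d$ mistakes. In their lower bounds the two costs add. The bounds also disagree about the value of additional samples. We therefore ask:
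\begin{center}
\parbox{0.88\textwidth}{\centering\emph{What does simulator error cost, and how much of that cost can be removed by running the simulator more often?}}
\end{center}

We answer this up to constant factors. For unconditional samples the answer covers all values of the parameters, and it improves both the main upper bound and the main lower bound of~\cite{VSGR}. The key step is to use the simulator twice: once to build a finite set of experts, and once more to learn a prior over them. For conditional samples the answer covers all budgets polynomially larger than the horizon. The two answers have a common message:
\begin{center}
\parbox{0.88\textwidth}{\centering\emph{A nat of simulator error costs a constant number of mistakes. Any larger cost comes from the limit on simulator queries.}}
\end{center}

\paragraph{Notation.} We write $[n]=\{1,\dots,n\}$ and $\seq x_{a:b}=(x_a,\dots,x_b)$. KL divergence is measured in nats. The relations $\lesssim,\gtrsim,\asymp$ hide universal constants, except in upper bounds for conditional sampling, where the constants may depend on a fixed exponent $\gamma$. We make the usual measurability assumptions and fix versions of all conditional distributions. Running times count oracle calls, function evaluations and arithmetic operations at unit cost.

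\section{The Framework and Our Contributions}

We use the model of~\cite{VSGR}. The learner knows a horizon $T$ and a class $\cF\subseteq\{0,1\}^{\cX}$ of VC dimension $d$, where $1\le d\le T$. A trajectory $\seq X=(X_1,\dots,X_T)$ is drawn from an unknown distribution $P^\star$ on $\cX^T$. In round $t$ the learner sees $X_t$, predicts $\hat Y_t$, and then sees $Y_t$. Its regret is
\[
\reg=\sum_{t=1}^T\ind\{\hat Y_t\ne Y_t\}-\min_{f\in\cF}\sum_{t=1}^T\ind\{f(X_t)\ne Y_t\}.
\]

\begin{assumption}[Oblivious labels]
The labels are $Y_t=f^\star(X_t)$, where $f^\star$ is chosen before $\seq X$ is drawn.
\end{assumption}

The problem is \emph{realizable} if $f^\star\in\cF$, in which case $\reg$ is the number of mistakes. It is \emph{agnostic} if $f^\star$ is arbitrary.

\begin{assumption}[Simulator access]
The learner may make $N$ queries to a distribution $P$ on $\cX^T$ with $\KL{P^\star}{P}\le D$. An \emph{unconditional} query returns a fresh trajectory from $P$. A \emph{conditional} query specifies a prefix $\seq x_{1:t}$, possibly empty, and returns a fresh sample from $P(\cdot\mid\seq x_{1:t})$.
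\end{assumption}

We call $(P,P^\star,f^\star)$ an \emph{instance}. By the minimax regret we mean the best expected regret that a learner can guarantee over all instances, for the hardest class of dimension $d$. A \emph{realizable ERM oracle} returns a member of $\cF$ consistent with a labeled sample, or reports that there is none. An \emph{agnostic ERM oracle} returns a member with the fewest errors.

\paragraph{Unconditional simulators.} The main theorem of~\cite{VSGR} (Theorem 3.1 there) is the realizable bound
\begin{equation}\label{eq:old}
\E\,\reg\lesssim d\ln T+\frac{dT}{N}+dD+\frac{DT}{\ln(1+N/T)} .
\end{equation}
Our main result replaces it by the exact rate.

\begin{informalthm}[Theorems~\ref{thm:main} and~\ref{thm:main-lb}]
For all $N\ge1$ and all real $D\ge0$, the realizable minimax regret with unconditional queries is of order
\begin{equation}\label{eq:rate}
\mathcal R(T,d,N,D):=\min\left\{T,\ d\ln\frac{eT}{d}+\frac{dT}{N}+D+\frac{DT}{\ln(e+DN/d)}\right\}.
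\end{equation}
\end{informalthm}

The agnostic regret with unconditional queries is linear~\cite[Theorem 3.5]{VSGR}, so both unconditional rates are now known.

\paragraph{Conditional simulators.} With polynomially many conditional queries and $D\ge1$, the guarantee of~\cite{VSGR} is $\sqrt{dT(1+D)}$, even in the realizable case. We show that the true rates are governed by the \emph{effective dimension}
\begin{equation}\label{eq:dN}
d_N:=d\left(1+\frac{D}{\ln N}\right).
\end{equation}

\begin{informalthm}[Theorems~\ref{thm:cond-real},~\ref{thm:cond-agn} and~\ref{thm:cond-lb}]
Fix $\gamma>0$ and let $N\ge T^{1+\gamma}$. Up to truncation at $T$, the minimax regret with conditional queries is of order $D+d_N\ln(e+T/d_N)$ in the realizable case and $\sqrt{T(D+d_N)}$ in the agnostic case.
\end{informalthm}

For constant $d$ and $D$, this lowers the realizable regret with polynomially many queries from $\sqrt T$ to $\ln T$. It also shows that a polynomial budget can reduce the product $dD$ only by a logarithmic factor. Table~\ref{tab:rates} collects the rates.

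\begin{table}[t]
\centering\footnotesize
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{@{}lccc@{}}
\toprule
& Unconditional, realizable & Conditional, realizable & Conditional, agnostic\\
\midrule
Earlier upper bound & $d\ln T+\frac{dT}{N}+dD+\frac{DT}{\ln(1+N/T)}$ & \eqref{eq:old} or $\sqrt{dT(1+D)}$ & $\sqrt{dT(1+D)}$\\
Earlier lower bound & $d+\frac{dT}{N}+D+\frac{DT}{\ln N}$ & $d+D$ & $\sqrt{T(d+D)}$\\
Minimax rate & $d\ln\frac{eT}{d}+\frac{dT}{N}+D+\frac{DT}{\ln(e+DN/d)}$ & $D+d_N\ln(e+\frac{T}{d_N})$ & $\sqrt{T(D+d_N)}$\\
\bottomrule
\end{tabular}
\caption{All entries are truncated at $T$. The first two rows are from~\cite{VSGR}, apart from the classical $\sqrt{dT}$ lower bound; the lower bounds there are stated for integer $D$. The last row is proved here, with $N\ge T^{1+\gamma}$ in the conditional columns.}
\label{tab:rates}
\end{table}

\paragraph{Computationally bounded nature.} Suppose $P^\star$ is efficiently samplable by an unknown program of length $\kappa$. The guarantees in~\cite{VSGR} are $d\ln T+d\kappa^22^\kappa$ in polynomial time for fixed $d$, and $d\ln T+d\kappa$ in exponential time. Theorem~\ref{thm:kolm} removes the factor $d$ from the second term of both.

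\subsection{Related Work}

Besides~\cite{VSGR}, our proofs draw on exploration distributions for contextual bandits, random playout, and classical lower bounds for thresholds. Section~\ref{sec:related} describes what we take from each.

\section{Optimal Learning with Unconditional Simulators}\label{sec:uncond}

\subsection{Dimension and Simulator Error Add}

\begin{theorem}\label{thm:main}
Let $\cF$ have VC dimension $d$ and let $N\ge1$. There is an algorithm that makes at most $N$ unconditional queries and $N^{O(d)}$ realizable ERM calls with the following property. For every $D\ge0$ and every realizable instance with $\KL{P^\star}{P}\le D$,
\[
\E\,\reg\lesssim d\ln\frac{eT}{d}+\frac{dT}{N}+D+\frac{DT}{\ln(e+DN/d)} .
\]
\end{theorem}

The oracle budgets are the same as for~\eqref{eq:old}. The regret improves in three regimes.
\begin{enumerate}[(i)]
\item \emph{Many samples.} The term $dD$ matters in~\eqref{eq:old} once $\ln N$ exceeds $T/d$. For $d=D=\sqrt T$ and $N=2^T$, the bound~\eqref{eq:old} is vacuous, while ours is $O(\sqrt T\ln T)$.
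\item \emph{Few samples.} For $d=D=1$, the bound~\eqref{eq:old} is vacuous whenever $N\le T$. Ours is $o(T)$ as soon as $N\to\infty$, however slowly.
\item \emph{Large dimension.} The leading term improves from $d\ln T$ to $d\ln(eT/d)$.
\end{enumerate}

\subsection{Proof Sketch for Theorem~\ref{thm:main}}

For a distribution $\pi$ on a finite class $\cG$, a function $g\in\cG$ and a trajectory $\seq x$, let
\[
\pi[g;\seq x]:=\pi\bigl(\{g'\in\cG:\ g'(x_t)=g(x_t)\text{ for all }t\in[T]\}\bigr).
\]
We call this set of functions the \emph{cell} of $g$ on $\seq x$. Let $\bar P=\frac1T\sum_tP_t$ be the average of the one-round marginals of $P$.

\begin{algorithm}[t]
\DontPrintSemicolon
\caption{$\mathrm{BalancedCover}$}\label{alg:main}
\KwIn{horizon $T$; an integer $n\ge3d$; $2n$ independent trajectories from $P$}
Set $m=(eT/d)^{3d}$ and $B=\sqrt{en/d}$\;
\tcp{Phase 1: build a cover}
Take a uniformly random coordinate from each of $n$ trajectories, giving $\seq Z\sim\bar P^{\otimes n}$\;
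For each labeling of $\seq Z$ realized by $\cF$, run ERM on three fixed disjoint parts of size $\lfloor n/3\rfloor$, and put the majority vote of the three outputs in $\cG$\;
\tcp{Phase 2: learn a prior}
Let $\seq X^1,\dots,\seq X^n$ be the other trajectories, and let $\pi_1$ be uniform on $\cG$\;
\For{$i=1,\dots,n$}{
$\sigma_i(g)\gets\min\{1,\ 1/(Bm\,\pi_i[g;\seq X^i])\}$ for all $g\in\cG$\;
$\pi_{i+1}(g)\propto\pi_i(g)(1+\sigma_i(g))$\;}
Draw $I$ uniformly from $[n]$ and set $\pi=\pi_I$\;
\tcp{Phase 3: weighted majority}
Start from the weights $w=(\pi+\pi_1)/2$. In each round predict by weighted majority vote, then halve the weight of every function that erred\;
\end{algorithm}

Phase 1 of Algorithm~\ref{alg:main} is the cover of~\cite{VSGR}, at a single scale. To survive a likelihood ratio of $e^D$, a cover needs accuracy about $e^{-D}$, and hence about $e^{dD}$ elements. Paying the logarithm of this number is what produces the term $dD$.

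However, weighted majority does not have to identify one element of the cover. It pays only for the prior mass of that element's \emph{cell}. No matter how fine the cover is, each trajectory divides it into at most $m$ cells. Phase 2 finds a prior under which every function usually lies in a cell of mass about $1/m$. It does so by repeatedly raising the weight of functions whose cells are light on a simulated trajectory.

\begin{lemma}[Balanced prior]\label{lem:prior}
Let $\cG$ be a finite class with at most $m$ cells on every trajectory, and let $B>0$. Let $\pi$ be the output of Phase 2, and let $\seq X\sim P$ be independent of it. Then for every $g\in\cG$,
\[
\E\min\left\{B,\ \frac{1}{m\,\pi[g;\seq X]}\right\}\le\frac{1}{\ln2}\left(1+\frac{B\ln|\cG|}{n}\right).
\]
\end{lemma}

The lemma bounds a truncated exponential moment of $\ln(1/\pi[g;\seq X])-\ln m$, with an exponent that does not depend on $d$. This gives the following statement, which we use again in Sections~\ref{sec:cond} and~\ref{sec:kolm}. We write $\E_P$ and $\E_{P^\star}$ for expectations over the whole experiment when the \emph{real} trajectory is drawn from $P$ and from $P^\star$, respectively. The oracle samples from $P$ in both cases.

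\begin{proposition}\label{prop:path}
Fix $f^\star\in\cF$, and let $M$ be the number of mistakes of Algorithm~\ref{alg:main}. There are functions $\xi\in[0,\ln B]$ and $\Err\in[0,T]$ of the samples, the learner's coins and the real trajectory such that, always,
\begin{equation}\label{eq:path}
M\le4\bigl(\ln(2m)+\xi+\Err\bigr)+\min\{T,\,8d\ln B\}\cdot\ind\{\xi=\ln B\}.
\end{equation}
They satisfy $\E_Pe^{\xi}\le6$ and $\E_P\Err\le C_0dT/n$ for a universal constant $C_0\ge1$.
\end{proposition}

A change of measure gives $\E_{P^\star}\xi\le D+\ln6$, which is the additive term $D$. The error $\Err$ of the cover and the truncation event account for the two terms involving $N$. The details are in Appendix~\ref{app:uncond}.

\subsection{Limits of Unconditional Samples}

All our lower bounds use one class $\cF_d$ of VC dimension $d$, consisting of $d$ independent thresholds. It is defined in Appendix~\ref{app:prelim}.

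\begin{theorem}\label{thm:main-lb}
Let $N\ge1$ and $D\ge0$. For every learner for $\cF_d$ that makes at most $N$ unconditional queries, there is a realizable instance with $\KL{P^\star}{P}\le D$ and $\E\,\reg\gtrsim\mathcal R(T,d,N,D)$.
\end{theorem}

This is stronger than~\cite[Theorem 3.3]{VSGR}. For $d=\sqrt T$, $D=1$ and $N=d\ln T$, it gives $T/\ln\ln T$ in place of $T/\ln T$.

\section{Optimal Learning with Conditional Simulators}\label{sec:cond}

In the three theorems of this section, $\gamma\in(0,1]$ is fixed, $T\ge2$, and $N\ge T^{1+\gamma}$. The effective dimension $d_N$ is given by~\eqref{eq:dN}. The algorithms do not depend on $D$.

\begin{theorem}\label{thm:cond-real}
There is an algorithm that makes at most $N$ conditional queries and, on every realizable instance with $\KL{P^\star}{P}\le D$, satisfies
\[
\E\,\reg\lesssim D+d_N\ln(e+T/d_N).
\]
\end{theorem}

\begin{theorem}\label{thm:cond-agn}
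There is an algorithm that makes at most $N$ conditional queries and $N$ agnostic ERM calls, runs in time $\poly(N)$, and, on every instance with $\KL{P^\star}{P}\le D$, satisfies
\[
\E\,\reg\lesssim\sqrt{T(D+d_N)} .
\]
\end{theorem}

For $N=\lceil T^{1+\gamma}\rceil$, Theorem~\ref{thm:cond-real} gives $O(d\ln T+dD)$ mistakes. With the same budget and $D\ge1$, Theorem~\ref{thm:cond-agn} improves~\cite[Theorem 4.1]{VSGR} by a factor of order $\sqrt{\min\{d,D,\ln T\}}$.

\paragraph{Restarting.} With unconditional samples, one failure of the cover can spoil the rest of the game. With conditional samples, the learner can notice that it has made too many mistakes, and restart Algorithm~\ref{alg:main} on samples conditioned on the current prefix. We make the probability of such a failure under $P$ inverse polynomial in the number of queries used. Each failure then costs nature about the logarithm of that number in KL divergence. This is the origin of the factor $1+D/\ln N$.

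\paragraph{Tilted playout.} For the agnostic case, as in~\cite{VSGR}, we divide time into epochs. For a labeled sequence of any length, put
\begin{equation}\label{eq:V}
V(\seq x,\seq y):=\max_{f\in\cF}\sum_t\left(\tfrac12-\ind\{f(x_t)\ne y_t\}\right).
\end{equation}
One ERM call evaluates $V$. Fix an epoch and number its rounds from $1$. Let $\nu$ be the law of $(\seq x,\seq y)$, where $\seq x$ lists the epoch's covariates under $P$ given the past, and $\seq y$ consists of independent uniform bits. For $\eta>0$ define the distribution $Q$ by $\mathrm dQ\propto e^{\eta V}\mathrm d\nu$.

In round $t$, draw $(\seq x,\seq y)$ from $Q$ conditioned on $\seq x_{1:t}=\seq X_{1:t}$ and $\seq y_{1:t-1}=\seq Y_{1:t-1}$. Let $\Delta\in[-1,1]$ be the value of $V$ with $y_t$ set to $1$, minus its value with $y_t$ set to $0$. Then
\begin{equation}\label{eq:rule}
\text{predict $1$ with probability}\quad\frac12+\frac{\tanh(\eta\Delta/2)}{\eta}\in[0,1].
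\end{equation}

\begin{lemma}\label{lem:tilt}
Condition on the covariates before the epoch. Let $D'$ be the KL divergence between the conditional laws of the epoch's covariates under $P^\star$ and under $P$. The expected regret of~\eqref{eq:rule} on the epoch is at most $(\ln\E_\nu e^{\eta V}+D')/\eta$.
\end{lemma}

The potential here is that of the log-MGF relaxation in~\cite{VSGR}. The difference is that~\eqref{eq:rule} needs a single draw from $Q$, rather than an accurate estimate of a ratio of exponential moments.

\paragraph{Efficient implementation.} We obtain this draw by rejection sampling. On an epoch of length $L$, the query budget permits $\eta=s/\sqrt{dL}$ with $s\asymp\min\{d,\ln N\}$. Using about $1+D/s$ epochs then gives Theorem~\ref{thm:cond-agn}.

\paragraph{Lower bounds.} Both theorems are optimal, even among computationally unbounded learners. In the hard instance, the simulator discloses the labels of a whole block of rounds only with probability about $1/(NT)$. The learner is unlikely to see this happen, while nature pays only $O(\ln N)$ nats for the block.

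\begin{theorem}\label{thm:cond-lb}
Let $D\ge0$. For every learner for $\cF_d$ that makes at most $N$ conditional queries, there are a realizable instance and an agnostic instance, both with $\KL{P^\star}{P}\le D$, on which, respectively,
\[
\E\,\reg\gtrsim\min\{T,\ D+d_N\ln(e+T/d_N)\}\qquad\text{and}\qquad
\E\,\reg\gtrsim\min\bigl\{T,\ \sqrt{T(D+d_N)}\bigr\}.
\]
\end{theorem}

In the agnostic case, our assumption on the budget is close to necessary.

\begin{proposition}\label{prop:few}
Every learner for $\cF_d$ that makes at most $T/2$ conditional queries has $\E\,\reg\ge T/8$ on some agnostic instance with $P=P^\star$.
\end{proposition}

We do not determine the agnostic rate for $T/2<N\le T^{1+o(1)}$, or the realizable conditional rate for $N\le T^{1+o(1)}$.

\section{Learning Against Computationally Bounded Nature}\label{sec:kolm}

Let $\cX=\{0,1\}^*$ and fix a time-constructible bound $p$. A process $P^\star$ is \emph{$p$-time samplable} if one randomized program, on a fixed universal machine, samples its first $t$ covariates in $p(t)$ steps for every $t$. Let $\kappa=K^p(P^\star)\ge1$ be the length of the shortest such program.

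We use the following result of~\cite[Section 5.1]{VSGR}, which builds on~\cite{HN}. For every $T$ there is a distribution $\mu^T$, samplable in time $\poly(p(T))$, such that every $p$-time samplable $P^\star$ satisfies
\begin{equation}\label{eq:dom}
P^\star_{1:T}(\seq x)\le\Lambda\,\mu^T(\seq x)\quad\text{for all }\seq x\in\cX^T,\qquad\text{where }\Lambda=O(\kappa^22^\kappa).
\end{equation}

\begin{theorem}\label{thm:kolm}
For every integer $k\ge0$ there is an algorithm that uses a realizable ERM oracle, runs in time $(2^kT)^{O(d)}\poly(p(T))$, and satisfies
\[
\E\,\reg\lesssim d\ln\frac{eT}{d}+\kappa+\kappa^22^{\kappa-k}
\]
for every $f^\star\in\cF$ and every $p$-time samplable $P^\star$, where $\kappa=K^p(P^\star)$.
\end{theorem}

The choice $k=0$ gives regret $O(d\ln(eT/d)+\kappa^22^\kappa)$ in time $\poly(T^d,p(T))$. For general $k$, the regret is $O(d\ln(eT/d)+\kappa)$ against all processes with $\kappa\le k/2$.

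\section{Related Work}\label{sec:related}

\subsection{Simulatable Processes}

The closest work is~\cite{VSGR}, and we know of no later improvement of its bounds. From it we take the model, the cover built from the Majority-of-Three learner~\cite{AHLZ}, the exponential potential with epochs, and the use of a universal simulator. Our Lemma~\ref{lem:hidden} merges two of its lower-bound constructions. Covers obtained by running a learner on all labelings of an unlabeled sample also appear in~\cite{HKLM}.

\subsection{Optimal Design and Contextual Bandits}

Dud\'ik et al.~\cite{DHK} showed by a minimax argument that every finite policy class has an exploration distribution under which each policy's expected inverse propensity is of the order of the number of actions. This is a relative of the Kiefer--Wolfowitz theorem~\cite{KW}. Lemma~\ref{lem:prior} is a finite-sample form of the same principle, with a whole trajectory as the context and its labeling as the action. Its proof follows the multiplicative weights method for solving games~\cite{FS}. Our contribution is to use such a distribution as the prior of weighted majority~\cite{LW}, where it separates the dimension from the change of measure.

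\subsection{Transductive Learning and Random Playout}

When $P=P^\star$ is a point mass, the model is transductive online learning~\cite{BKM}, and the one-block case of Lemma~\ref{lem:block-real} is the usual binary search argument from that setting. Repeating points with random labels is the device of~\cite{BPS}. Random playout was developed in~\cite{CS,RSS,RS}. Approximate rejection sampling of the kind we use is studied in~\cite{BP}.

\subsection{Other Distributional Assumptions}

Wu and Szpankowski~\cite{WS} recently built sequential covers of log-size $O(d\log T+\log(1/\delta))$ with failure probability $\delta$. Their bound is also additive and needs no simulator, but it assumes exchangeable covariates. Recent results on smoothed online learning~\cite{BSR,VBRS} constrain the conditional law of the covariate in every round. Neither assumption is made here.

\begin{thebibliography}{99}\small
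\bibitem{AHLZ} I.~Aden-Ali, M.~M.~H{\o}gsgaard, K.~G.~Larsen, N.~Zhivotovskiy. Majority-of-Three: The simplest optimal learner? COLT 2024; arXiv:2403.08831.
\bibitem{BKM} S.~Ben-David, E.~Kushilevitz, Y.~Mansour. Online learning versus offline learning. \emph{Machine Learning}, 1997.
\bibitem{BPS} S.~Ben-David, D.~P\'al, S.~Shalev-Shwartz. Agnostic online learning. COLT 2009.
\bibitem{BSR} M.~Blanchard, A.~Shetty, A.~Rakhlin. Characterizing online and private learnability under distributional constraints via generalized smoothness. arXiv:2602.20585, 2026.
\bibitem{BP} A.~Block, Y.~Polyanskiy. The sample complexity of approximate rejection sampling with applications to smoothed online learning. COLT 2023.
\bibitem{BLM} S.~Boucheron, G.~Lugosi, P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{CL} N.~Cesa-Bianchi, G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
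\bibitem{CS} N.~Cesa-Bianchi, O.~Shamir. Efficient online learning via randomized rounding. NIPS 2011.
\bibitem{DHK} M.~Dud\'ik, D.~Hsu, S.~Kale, N.~Karampatziakis, J.~Langford, L.~Reyzin, T.~Zhang. Efficient optimal learning for contextual bandits. UAI 2011.
\bibitem{FS} Y.~Freund, R.~Schapire. Adaptive game playing using multiplicative weights. \emph{Games and Economic Behavior}, 1999.
\bibitem{HN} S.~Hirahara, M.~Nanashima. Learning in Pessiland via inductive inference. FOCS 2023.
\bibitem{HKLM} M.~Hopkins, D.~Kane, S.~Lovett, G.~Mahajan. Realizable learning is all you need. COLT 2022.
\bibitem{KW} J.~Kiefer, J.~Wolfowitz. The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics}, 1960.
\bibitem{LW} N.~Littlestone, M.~Warmuth. The weighted majority algorithm. \emph{Information and Computation}, 1994.
\bibitem{RSS} A.~Rakhlin, O.~Shamir, K.~Sridharan. Relax and randomize: From value to algorithms. NIPS 2012.
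\bibitem{RS} A.~Rakhlin, K.~Sridharan. Hierarchies of relaxations for online prediction problems with evolving constraints. COLT 2015.
\bibitem{VBRS} S.~Voitovych, A.~Block, A.~Rakhlin, A.~Shetty. Oracle-efficient and parameter-free agnostic smoothed online learning. arXiv:2610.10499, 2026.
\bibitem{VSGR} S.~Voitovych, A.~Shetty, N.~Golowich, A.~Rakhlin. Learning with simulators: No regret in a computationally bounded world. arXiv:2606.13576, 2026.
\bibitem{WS} C.~Wu, W.~Szpankowski. Tight stochastic sequential covers for general VC classes with unknown i.i.d.\ features. arXiv:2611.00788, 2026.
\end{thebibliography}

\appendix

\section{Further Preliminaries}\label{app:prelim}

\subsection{Learning-Theoretic Facts}

We use the following known results, in which $\cF$ has VC dimension $d$.
\begin{enumerate}[(F1)]
\item (Sauer--Shelah.) The class $\cF$ has at most $(en/d)^d$ labelings on any $n\ge d$ points.
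\item (Majority-of-Three~\cite{AHLZ}.) Fix an ERM rule, a distribution on $\cX$ and a target in $\cF$. The majority vote of the rule's outputs on three independent samples of size $k$ has expected error $O(d/k)$.
\item (Rademacher averages and bounded differences; see~\cite{BLM}.) Let $\seq x$ be a fixed sequence of length at most $L$, let $\seq y$ be uniform, and let $V$ be as in~\eqref{eq:V}. For a universal $C$ and all $\lambda>0$, we have $\ln\E e^{\lambda V(\seq x,\seq y)}\le C\lambda\sqrt{dL}+\lambda^2L/8$.
\item (Exponential weights; see~\cite{CL}.) With losses in $[0,1]$, prior $(w_j)$ and learning rate $T^{-1/2}$, the expected regret to expert $j$ is at most $\sqrt T\,(\ln(1/w_j)+1/8)$.
\end{enumerate}

\subsection{Change of Measure}

Given the real trajectory, the labels, oracle answers and coins have the same conditional law under $\E_P$ and $\E_{P^\star}$. The KL divergence between the two experiments is therefore $\KL{P^\star}{P}\le D$. By the Donsker--Varadhan inequality, every bounded function $\zeta$ of the experiment satisfies
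\begin{equation}\label{eq:dv}
\E_{P^\star}\zeta\le D+\ln\E_Pe^{\zeta}.
\end{equation}

\begin{lemma}\label{lem:com}
If $\zeta\in[0,1]$ and $\E_P\zeta\le\varepsilon$ for some $\varepsilon>0$, then $\E_{P^\star}\zeta\le2\varepsilon+2D/\ln(e+D/\varepsilon)$.
\end{lemma}
\begin{proof}
Let $\lambda=e-1+D/\varepsilon$. By convexity, $(1+\lambda)^\zeta\le1+\lambda\zeta$. Applying~\eqref{eq:dv} to $\zeta\ln(1+\lambda)$ gives
\[
\E_{P^\star}\zeta\le\frac{D+\lambda\varepsilon}{\ln(1+\lambda)}=\frac{2D+(e-1)\varepsilon}{\ln(e+D/\varepsilon)}.\qedhere
\]
\end{proof}

\subsection{The Hard Class}

Let $\cX=([d]\times[0,1]\times\mathbb N)\cup\{\bot\}$. The third coordinate is a \emph{tag}, in which we may encode any finite data. The class $\cF_d$ consists of the functions
\[
f_\theta(i,z,\tau)=\ind\{z\le\theta_i\},\qquad f_\theta(\bot)=0,\qquad\theta\in[0,1]^d .
\]
Its VC dimension is $d$. For a binary string $v$, possibly empty, let $z(v)$ be the number with binary expansion $0.v1$. Comparing expansions shows that if $\theta_i=z(w)$ and $|v|<|w|$, then
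\begin{equation}\label{eq:bit}
f_\theta(i,z(v),\tau)=
\begin{cases}
w_{|v|+1}&\text{if $v$ is a prefix of $w$,}\\
w_j&\text{if $v$ and $w$ first differ at position $j$.}
\end{cases}
\end{equation}
In each lower bound we draw the instance at random and bound the average regret. Some fixed instance is then at least as hard.

\section{Proofs from Section~\ref{sec:uncond}}\label{app:uncond}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}[Proof of Lemma~\ref{lem:prior}]
Each cell of $\seq X^i$ contributes exactly $1$ to the sum $\sum_g\pi_i(g)/\pi_i[g;\seq X^i]$. Hence $\sum_g\pi_i(g)\sigma_i(g)\le1/B$, and the normalizing constant in the update is at most $e^{1/B}$. Since $1+\sigma\ge2^\sigma$ on $[0,1]$, every $g\in\cG$ satisfies
\[
1\ge\pi_{n+1}(g)\ge|\cG|^{-1}\,2^{\sum_i\sigma_i(g)}\,e^{-n/B}.
\]
Taking logarithms and multiplying by $B/n$, we get
\[
\frac1n\sum_{i=1}^n\min\left\{B,\frac1{m\,\pi_i[g;\seq X^i]}\right\}=\frac Bn\sum_{i=1}^n\sigma_i(g)\le\frac1{\ln2}\left(1+\frac{B\ln|\cG|}{n}\right).
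\]
The prior $\pi_i$ depends only on $\seq X^1,\dots,\seq X^{i-1}$, so $(\pi_i,\seq X^i)$ has the same law as $(\pi_i,\seq X)$. Taking expectations finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:path}]
By (F1), $\ln|\cG|\le d\ln(en/d)=2d\ln B$. Every member of $\cG$ is a majority of three members of $\cF$, so $\cG$ has at most $(eT/d)^{3d}=m$ cells on any trajectory.

Let $g\in\cG$ be the function built from the labeling of $\seq Z$ by $f^\star$. It depends only on Phase 1. Define
\[
\Err=\sum_{t=1}^T\ind\{g(X_t)\ne f^\star(X_t)\},\qquad
\xi=\ln\min\left\{B,\ \max\left\{1,\frac1{m\,\pi[g;\seq X]}\right\}\right\}.
\]
By (F2) applied to $\bar P$, we have $\E_P\Err=T\,\E\bar P(g\ne f^\star)\le C_0dT/n$. Since $n=dB^2/e$,
\[
\frac{B\ln|\cG|}{n}\le\frac{2e\ln B}{B}\le2 .
\]
Lemma~\ref{lem:prior}, applied conditionally on Phase 1, now gives $\E_Pe^\xi\le1+3/\ln2\le6$.

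In Phase 3, every mistake multiplies the total weight by at most $3/4$. At the end, the cell of $g$ has weight $w[g;\seq X]\,2^{-\Err}$. Thus $(3/4)^M\ge w[g;\seq X]\,2^{-\Err}$, and
\[
M\le4\bigl(\ln(1/w[g;\seq X])+\Err\bigr).
\]
If $\xi<\ln B$, then $w[g;\seq X]\ge\pi[g;\seq X]/2\ge e^{-\xi}/(2m)$, which gives~\eqref{eq:path}. If $\xi=\ln B$, we use $w[g;\seq X]\ge1/(2|\cG|)$ to get $M\le4(\ln2+\Err)+8d\ln B$. Together with $M\le T$, this also gives~\eqref{eq:path}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If $N<6d$, the term $dT/N$ makes the claim trivial. Otherwise run Algorithm~\ref{alg:main} with $n=\lfloor N/2\rfloor\ge3d$. The labelings of $\seq Z$ can be listed by extending them one point at a time, so $N^{O(d)}$ ERM calls suffice. Note that $N\le3n$, $\ln B\ge1$ and $N/d\le2B^2$.

We take expectations in~\eqref{eq:path}. First, $\ln(2m)\lesssim d\ln(eT/d)$, and $\E_{P^\star}\xi\le D+2$ by~\eqref{eq:dv}. Markov's inequality bounds the expectation of the last term of~\eqref{eq:path} by
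\[
\min\{T,8d\ln B\}\cdot\frac{D+2}{\ln B}\le\frac{DT}{\ln B}+16d .
\]
That term is also at most $T$, so its expectation is at most $16d+\min\{T,DT/\ln B\}$. Since $\ln(e+DN/d)\le\ln(e+2DB^2)\lesssim\max\{D,\ln B\}$, we have
\[
\min\left\{T,\frac{DT}{\ln B}\right\}\lesssim\frac{DT}{\ln(e+DN/d)} .
\]
Finally, apply Lemma~\ref{lem:com} to $\Err/T$ with $\varepsilon=3C_0d/N$. Concavity gives $\ln(e+cx)\ge c\ln(e+x)$ for $c\in[0,1]$ and $x\ge0$, so
\[
\E_{P^\star}\Err\lesssim\frac{dT}{N}+\frac{DT}{\ln(e+DN/d)} .
\]
Adding these bounds proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main-lb}}\label{app:blocks}

We first obtain the two terms that depend on $N$.

\begin{lemma}\label{lem:hidden}
For every learner for $\cF_d$ with $N$ unconditional queries, there is a realizable instance with $\KL{P^\star}{P}\le D$ and
\[
\E\,\reg\gtrsim T\min\left\{1,\ \frac dN+\frac{D}{\ln(e+DN/d)}\right\}.
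\]
\end{lemma}
\begin{proof}
Draw $w^1,\dots,w^d$ independently and uniformly from $\{0,1\}^T$. Let $f^\star=f_\theta$ with $\theta_i=z(w^i)$, and let $\seq x^i$ be the trajectory whose $t$-th point is $(i,z(w^i_{1:t-1}),1)$. By~\eqref{eq:bit}, the label of this point is $w^i_t$.

For $\alpha\in[0,1]$, let $P^{\alpha}$ give mass $\alpha/d$ to each $\seq x^i$ and the remaining mass to $(\bot,\dots,\bot)$. Set $P=P^\beta$ and $P^\star=P^\alpha$, where
\[
\beta=\min\left\{1,\frac d{2N}\right\},\qquad
\alpha=\min\left\{1,\ \max\left\{\beta,\frac{D}{\ln(e+D/\beta)}\right\}\right\}.
\]
If $\alpha=\beta$, the divergence is zero. Otherwise $\beta<\alpha\le D/\ln(e+D/\beta)\le D$, and
\[
\KL{P^\star}{P}\le\alpha\ln(\alpha/\beta)\le\alpha\ln(D/\beta)\le D .
\]

We may assume that all queries are made before the game. With probability $\alpha$ the real trajectory is some $\seq x^i$. Given this, with probability at least $1-N\beta/d\ge1/2$ no query returns $\seq x^i$. These events are independent of $w^1,\dots,w^d$. When both occur, each label $w^i_t$ is a uniform bit independent of everything the learner has seen. Hence $\E\,\reg\ge\alpha T/4$, which has the claimed order.
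\end{proof}

The remaining terms come from a construction that also withstands conditional queries.

\paragraph{The block construction.} Let $K,a,r$ be positive integers with $Kd(2^a-1)r\le T$. A \emph{key} is an array $b=(b_1,\dots,b_K)$, where $b_k=(b_{k,1},\dots,b_{k,d})$ and $b_{k,i}\in\{0,1\}^a$. The trajectory $\seq x(b)$ consists of $K$ blocks, followed by copies of $\bot$. Block $k$ runs through $i=1,\dots,d$, and for each $i$ through the strings $v$ of length less than $a$, in a fixed order of nondecreasing length. For each pair $(i,v)$ it spends $r$ rounds on points
\[
\bigl(i,\ z(b_{1,i}\cdots b_{k-1,i}\,v),\ \tau\bigr),
\]
where the tag $\tau$ encodes the round number and $b_{1:k-1}$. Thus the first $k$ blocks are a function of $b_{1:k-1}$, and every point of block $k$ determines $b_{1:k-1}$.

Given a secret key $b^\star$, let $P^\star$ be the point mass at $\seq x(b^\star)$. Put $\delta=1/(4NT)$. A \emph{simulated key} $b$ has independent components: with probability $\delta$ component $k$ \emph{leaks} and is set to $b^\star_k$, and otherwise it is drawn uniformly. Let $P$ be the law of $\seq x(b)$. Then
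\begin{equation}\label{eq:blockKL}
\KL{P^\star}{P}=(K-1)\ln\frac1{\delta+(1-\delta)2^{-ad}}\le(K-1)\min\{\ln(4NT),\,ad\}.
\end{equation}

The set of prefixes of positive probability does not depend on $b^\star$. On all other prefixes we let the oracle return a fixed answer. Conditioning on a valid prefix whose last block is $k$ just fixes $b_{1:k-1}$. Such a query can be answered by taking a fresh simulated key and overwriting its first $k-1$ components. We may therefore replace the oracle by $N$ independent simulated keys, handed to the learner at the start.

Let $E_k$ be the event that component $k$ leaks in none of these keys. It is independent of $b^\star$, and
\begin{equation}\label{eq:Ek}
\Prb(E_k)\ge1-N\delta=1-\frac1{4T}.
\end{equation}
On $E_k$, the keys are generated without reading $b^\star_k$.

\begin{lemma}\label{lem:block-real}
Let $Kd(2^a-1)\le T$. For every learner for $\cF_d$ with $N\ge1$ conditional queries, there is a realizable instance satisfying~\eqref{eq:blockKL} on which $\E\,\reg\ge Kda/4$.
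\end{lemma}
\begin{proof}
Take $r=1$, draw $b^\star$ uniformly, and let $f^\star=f_\theta$ with $\theta_i=z(b^\star_{1,i}\cdots b^\star_{K,i})$. Fix $k\in[K]$, $i\in[d]$ and $0\le\ell<a$. Consider the round of block $k$ indexed by $(i,v)$, where $v$ consists of the first $\ell$ bits of $b^\star_{k,i}$. By~\eqref{eq:bit}, its label is bit $\ell+1$ of $b^\star_{k,i}$.

Condition on $E_k$, the simulated keys, the learner's coins and all other bits of $b^\star$. This bit is still uniform. It does not affect the position of the round or the covariates up to it. By~\eqref{eq:bit}, it does not affect any earlier label either. So the learner errs in this round with conditional probability $1/2$. The $Kda$ rounds so defined are distinct, and $\Prb(E_k)\ge1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main-lb}]
Unconditional queries are a special case of conditional ones. Lemma~\ref{lem:block-real} with $K=1$ and $a=\lfloor\log_2(1+T/d)\rfloor$ gives regret $\Omega(d\ln(eT/d))$ with zero divergence. With $a=1$ and $K$ equal to
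\begin{equation}\label{eq:K0}
K_0:=\min\{\lfloor T/d\rfloor,\ 1+\lfloor D/d\rfloor\},
\end{equation}
it gives divergence at most $D$ and regret at least $K_0d/4\ge\min\{T,d+D\}/8$. The largest of these two bounds and the bound of Lemma~\ref{lem:hidden} is $\Omega(\mathcal R(T,d,N,D))$.
\end{proof}

\section{Proofs from Section~\ref{sec:cond}}\label{app:cond}

Let $\varphi(v)=v\ln(e+T/v)$ for $v>0$. This function is increasing and concave. It satisfies $\varphi(v)\ge v$, and $\varphi(\lambda v)\le\lambda\varphi(v)$ for $\lambda\ge1$. Also $\varphi(d)\asymp d\ln(eT/d)$.

Both claimed upper bounds are at least $1$, so in proving them we may assume that $T$ exceeds any given constant depending on $\gamma$. Both proofs use a parameter $A$ with
\begin{equation}\label{eq:A}
T^{\gamma/8}\le A\le N^{\gamma/8}.
\end{equation}
Since $N/T\ge N^{\gamma/(1+\gamma)}\ge N^{\gamma/2}$, any such $A$ satisfies $TA^4\le N$.

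\subsection{Proof of Theorem~\ref{thm:cond-real}}

Let $A=\min\{N^{\gamma/8},(eT/d)^d\}$. This satisfies~\eqref{eq:A}, because $(eT/d)^d\ge eT$. Extend every trajectory beyond time $T$ by repeating its last point.

\paragraph{The algorithm.} The learner works in stages $j=1,\dots,\lfloor T/d\rfloor$. Set
\[
L_j=\lceil2T/j\rceil,\qquad n_j=\lceil A^2L_j\rceil,\qquad m_j=(eL_j/d)^{3d},\qquad h_j=4\bigl(\ln(2m_j)+\ln A+d\bigr).
\]
Then $2d\le L_j\le3T/j$ and $n_j\ge3d$. In stage $j$ the learner runs Algorithm~\ref{alg:main} with horizon $L_j$ and parameter $n_j$. Its samples are drawn from the law under $P$ of the next $L_j$ covariates, given all covariates before the stage.

The stage \emph{fails}, and ends at once, if its number of mistakes exceeds $h_j$. Otherwise it lasts for $L_j$ rounds or until the game ends. If all stages are used up, the learner predicts arbitrarily. The number of queries is at most $\sum_j2n_j\le12A^2T\ln(eT)\le TA^4\le N$.

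\paragraph{Failures are rare under $P$.} Suppose the real trajectory has law $P$, and condition on the history at the start of stage $j$. Stages start at stopping times, and the history depends only on past covariates and independent randomness. Hence the next $L_j$ real covariates have the same law as the stage's samples and are independent of them. Proposition~\ref{prop:path} therefore applies to the run of Algorithm~\ref{alg:main} on all $L_j$ of these covariates.

In this run $B=\sqrt{en_j/d}>A$. By~\eqref{eq:path}, the stage can fail only if $\xi\ge\ln A$ or $\Err>d$. By Markov's inequality, its conditional probability of failure is at most
\begin{equation}\label{eq:fail}
\frac6A+\frac{C_0}{A^2}\le\frac{1}{4\sqrt A}.
\end{equation}

\paragraph{The number of stages under $P^\star$.} Let $J$ be the number of stages started, and let $H$ be the number that fail. If stage $j$ starts, then every earlier stage that did not fail took at least $2T/j$ rounds. There are thus fewer than $j/2$ such stages. It follows that $J\le2H+2$, and that the $k$-th failure, if there is one, occurs within the first $2k$ stages.

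By~\eqref{eq:fail} and a union bound,
\[
\Prb_P(H\ge k)\le\binom{2k}{k}(4\sqrt A)^{-k}\le A^{-k/2}.
\]
Hence $\E_PA^{H/4}\le\sum_{k\ge0}A^{-k/4}\le2$ for $A\ge16$. Now~\eqref{eq:dv} gives $\E_{P^\star}H\le4(D+\ln2)/\ln A$, and so
\[
\E_{P^\star}J\le8\rho,\qquad\text{where }\rho:=1+D/\ln A .
\]

\paragraph{Counting mistakes.} Stage $j$ has at most $h_j+1$ mistakes. Using $J!\ge(J/e)^J$ and $Jd\le T$,
\[
\sum_{j\le J}(h_j+1)\lesssim\sum_{j\le J}d\ln\frac{3eT}{jd}+J\ln A\le Jd\ln\frac{3e^2T}{Jd}+J\ln A\lesssim\varphi(Jd)+J\ln A .
\]
If the stages are used up, then $T\le2Jd\le2\varphi(Jd)$, so this bound covers the remaining rounds too. By Jensen's inequality and $\ln A\le d\ln(eT/d)\lesssim\varphi(d)$,
\[
\E_{P^\star}\reg\lesssim\varphi(\rho d)+\rho\ln A\lesssim\varphi(\rho d)+D .
\]
If $A=N^{\gamma/8}$, then $\rho d\le(8/\gamma)d_N$, and we are done. Otherwise $\ln A=d\ln(eT/d)\asymp\varphi(d)$, and $\varphi(\rho d)\le\rho\varphi(d)\lesssim\varphi(d)+D\le\varphi(d_N)+D$. \qed

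\subsection{Proof of Theorem~\ref{thm:cond-agn}}

\begin{proof}[Proof of Lemma~\ref{lem:tilt}]
Let the epoch have $\ell$ rounds, with real covariates $\seq X$ and labels $\seq Y$. Define
\begin{align*}
\Psi_t&=\E_\nu[e^{\eta V}\mid\seq x_{1:t}=\seq X_{1:t},\ \seq y_{1:t}=\seq Y_{1:t}],\\
\Psi_t^-&=\E_\nu[e^{\eta V}\mid\seq x_{1:t}=\seq X_{1:t},\ \seq y_{1:t-1}=\seq Y_{1:t-1}].
\end{align*}
Let $Q_t$ be the law of $y_t$ in the draw made in round $t$. Then $2Q_t(Y_t)=\Psi_t/\Psi_t^-$.

Under $Q$, given all other coordinates, $y_t=1$ has probability $(1+\tanh(\eta\Delta/2))/2$. Averaging over the draw, $\E\tanh(\eta\Delta/2)=2Q_t(1)-1$. So rule~\eqref{eq:rule} predicts each label $y$ with probability $\frac12+(2Q_t(y)-1)/\eta$. Since $u-1\ge\ln u$, its probability $e_t$ of a mistake satisfies
\[
e_t-\frac12=-\frac{2Q_t(Y_t)-1}{\eta}\le-\frac1\eta\ln\frac{\Psi_t}{\Psi_t^-}.
\]
Let $\Gamma=\prod_{t\le\ell}\Psi_t^-/\Psi_{t-1}$. Summing over $t$ and using $\Psi_\ell=e^{\eta V(\seq X,\seq Y)}$, we get
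\[
\sum_{t\le\ell}\left(e_t-\frac12\right)+V(\seq X,\seq Y)\le\frac{\ln\Psi_0+\ln\Gamma}{\eta}.
\]
The left side is the regret on the epoch, averaged over the learner's randomness.

Under $\nu$, the law of $x_t$ given $(\seq x_{1:t-1},\seq y_{1:t-1})$ is its conditional law under $P$. Also, $\seq Y_{1:t-1}$ is a function of $\seq X_{1:t-1}$. Therefore $\E_P[\Psi_t^-\mid\seq X_{1:t-1}]=\Psi_{t-1}$, and $\E_P\Gamma=1$. Applying~\eqref{eq:dv} to the conditional laws gives $\E_{P^\star}\ln\Gamma\le D'$. Finally, $\Psi_0=\E_\nu e^{\eta V}$.
\end{proof}

Consider epochs of length at most $L$, and let $\eta=s/\sqrt{dL}$ with $0<s\le d$. By (F3), there is a universal $C_1$ such that, for every fixed $\seq x$ of length at most $L$ and uniform $\seq y$,
\begin{equation}\label{eq:mgf}
\ln\E e^{u\eta V(\seq x,\seq y)}\le Cus+\frac{u^2s^2}{8d}\le C_1u^2s\qquad\text{for all }u\ge1 .
\end{equation}
We choose
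\[
A=N^{\gamma/8},\qquad q=2+\frac8\gamma,\qquad s=\min\left\{d,\ \frac{\ln A}{C_1q^2}\right\}.
\]

\begin{lemma}\label{lem:reject}
The draw required by~\eqref{eq:rule} can be made to within total variation distance $2/N$, using at most $A^2$ conditional queries and $A^2+1$ ERM calls.
\end{lemma}
\begin{proof}
As the proposal, take $\nu$ conditioned on $\seq x_{1:t}=\seq X_{1:t}$ and $\seq y_{1:t-1}=\seq Y_{1:t-1}$. One conditional query yields one proposal. All expectations in this proof are under the proposal. Put
\[
U=V(\seq x,\seq y)-V(\seq X_{1:t-1},\seq Y_{1:t-1}),\qquad W=e^{\eta U}.
\]
The target has density $W/\E W$ with respect to the proposal.

Evaluating~\eqref{eq:V} at a maximizer for the first $t-1$ rounds shows that $\E U\ge0$, so $\E W\ge1$. Also, $U$ is at most the value of $V$ on the rounds from $t$ onward, where the labels are uniform and independent of $\seq x$. By~\eqref{eq:mgf}, $\E W^q\le e^{C_1q^2s}\le A$. Hence
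\[
\E(W-A)_+\le A^{1-q}\,\E W^q\le A^{2-q}=1/N .
\]

Accept a proposal with probability $\min\{1,W/A\}$. An accepted proposal has density proportional to $\min\{W,A\}$. Its total variation distance from the target is thus at most $\E(W-A)_+/\E W\le1/N$. Each trial succeeds with probability at least $(1-1/N)/A\ge1/(2A)$. The probability that $\lfloor A^2\rfloor$ trials all fail is at most $e^{-A/4}$, which is at most $A^{-8/\gamma}=1/N$ for large $T$. In that case we output the last proposal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cond-agn}]
For $j=0,\dots,\lfloor\log_2T\rfloor$, let expert $j$ divide time into at most $2^j$ epochs of length at most $L=\lceil T/2^j\rceil\le2T/2^j$. On each epoch it plays~\eqref{eq:rule} with $\eta=s/\sqrt{dL}$, using Lemma~\ref{lem:reject} for the draws.

Each prediction depends only on the observed data and fresh randomness. So the approximate draws add at most $2T/N\le2$ to the expected loss. The regret is at most the sum of the regrets on the epochs. By the chain rule, the expected values of $D'$ over the epochs sum to $\KL{P^\star}{P}$. Lemma~\ref{lem:tilt} and~\eqref{eq:mgf} with $u=1$ therefore bound the expected regret of expert $j$ by
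\[
\frac{2^jC_1s+D}{\eta}+2\lesssim\sqrt{dT}\left(2^{j/2}+2^{-j/2}\frac Ds\right).
\]

Combine the experts by (F4), with prior proportional to $2^{-j}$. This adds $O((j+1)\sqrt T)$, which the bound above absorbs. If $1+D/s\le T$, choose $j$ with $2^j\le1+D/s<2^{j+1}$ to obtain
\[
\E\,\reg\lesssim\sqrt{dT(1+D/s)} .
\]
If $1+D/s>T$, this inequality is trivial. Since $d/s\lesssim1+d/\ln N$, we have $d(1+D/s)\lesssim D+d_N$, as required.

Each oracle is called at most $T(A^2+3)(1+\log_2T)\le TA^4\le N$ times, and the remaining work is polynomial in $N$.
\end{proof}

\subsection{Proofs of the Lower Bounds}

\begin{lemma}\label{lem:block-agn}
Let $Kd\le T$. For every learner for $\cF_d$ with $N\ge1$ conditional queries, there is an instance satisfying~\eqref{eq:blockKL} with $a=1$ on which $\E\,\reg\ge\sqrt{KdT}/8$.
\end{lemma}
\begin{proof}
Use the block construction of Appendix~\ref{app:blocks} with $a=1$ and $r=\lfloor T/(Kd)\rfloor$. Each pair $(k,i)$ then has a group of $r$ rounds whose points differ only in their tags. Draw independent uniform bits $y_1,\dots,y_{Kdr}$. Let $f^\star$ equal $y_t$ on points whose tag records round $t$, and $0$ elsewhere. Let $b^\star_{k,i}$ be the majority of the bits in group $(k,i)$, with ties broken toward $1$.

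Take $\theta_i=z(b^\star_{1,i}\cdots b^\star_{K,i})$. By~\eqref{eq:bit}, $f_\theta$ predicts the majority label in every group, and it is correct on $\bot$. By Khintchine's inequality, a sum of $r$ uniform signs has expected absolute value at least $\sqrt{r/2}$. So the expected loss of $f_\theta$ is at most $Kd\,(r/2-\sqrt{r/8})$.

Now fix a round $t$ in block $k$ and condition on $E_k$, which is independent of all the bits. The simulated keys are generated from the bits of other blocks, and the covariates so far depend only on the bits of earlier blocks. Thus $y_t$ is independent of the learner's view. By~\eqref{eq:Ek}, the learner's expected loss is at least $\frac{Kdr}2(1-\frac1{4T})\ge\frac{Kdr}2-\frac18$. Using $r\ge T/(2Kd)$, we conclude that
\[
\E\,\reg\ge Kd\sqrt{r/8}-\frac18\ge\frac{Kd\sqrt r}{5}\ge\frac{\sqrt{KdT}}8.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cond-lb}]
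Let $K_0$ be as in~\eqref{eq:K0}, and let
\[
K_1=\min\{\lfloor T/d\rfloor,\ 1+\lfloor D/\ln(4NT)\rfloor\}.
\]
By~\eqref{eq:blockKL}, the divergence is at most $D$ if $K=K_0$ and $a=1$, or if $K=K_1$ and $a$ is arbitrary. Since $N\ge T\ge2$, we have $\ln(4NT)\le4\ln N$. Hence
\[
K_0d\gtrsim\min\{T,D\},\qquad K_1d\gtrsim\min\{T,d_N\}.
\]
Lemma~\ref{lem:block-agn} with $K=\max\{K_0,K_1\}$ gives the agnostic bound.

For the realizable bound, Lemma~\ref{lem:block-real} with $K=K_0$ and $a=1$ gives $\Omega(\min\{T,D\})$. With $K=K_1$ and $a=\lfloor\log_2(1+T/(K_1d))\rfloor\ge1$, it gives regret
\[
\frac{K_1da}{4}\gtrsim\varphi(K_1d)\gtrsim\varphi(\min\{T,d_N\})\ge\min\{T,\varphi(d_N)\}.
\]
The larger of these two bounds has the claimed order.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:few}]
Draw a uniformly random table $h\colon[T]\times[2T]\to\{0,1\}$. Under $P=P^\star$, the indices $\omega_1,\dots,\omega_T$ are independent and uniform in $[2T]$. Set $y_t=h(t,\omega_t)$ and $X_t=(1,z(\seq y_{1:t-1}),\tau_t)$, where $\tau_t$ encodes $(t,\omega_t)$. The function $f^\star$ returns the entry of $h$ named by the tag, and $0$ if there is none. By~\eqref{eq:bit}, every realized sequence is labeled correctly by some member of $\cF_d$. So the regret equals the number of mistakes.

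Reveal the entries of $h$ only as they are needed. A query can be checked for validity and answered by reading at most one entry in each row. When $\omega_t$ is drawn, at most $T/2$ entries of row $t$ have been read. So $h(t,\omega_t)$ has already been read with probability at most $1/4$.

In at least $T/2$ rounds, the learner makes no query between seeing $X_t$ and predicting. The expected number of rounds in which $h(t,\omega_t)$ is unread at prediction time is therefore at least $T/4$. In each such round the learner errs with probability $1/2$.
\end{proof}

\section{Proof from Section~\ref{sec:kolm}}

\begin{proof}[Proof of Theorem~\ref{thm:kolm}]
Run Algorithm~\ref{alg:main} with $P=\mu^T$ and $n=3d\cdot4^kT^2$, so that $B\ge2^kT$. Drawing the samples takes time $n\cdot\poly(p(T))$. Since $|\cG|\le(en/d)^d=(2^kT)^{O(d)}$, the total running time is as claimed.

By~\eqref{eq:dom}, $\E_{P^\star}\zeta\le\Lambda\,\E_P\zeta$ for every nonnegative $\zeta$. Proposition~\ref{prop:path} then gives
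\begin{align*}
\E_{P^\star}\xi&\le\ln\E_{P^\star}e^\xi\le\ln(6\Lambda),\\
\E_{P^\star}\Err&\le\Lambda C_0dT/n\le C_0\Lambda2^{-k},\\
T\cdot\Prb_{P^\star}(\xi=\ln B)&\le6\Lambda T/B\le6\Lambda2^{-k}.
\end{align*}
Substituting these into~\eqref{eq:path} and using $\Lambda=O(\kappa^22^\kappa)$ completes the proof.
\end{proof}

\end{document}
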